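\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uA}{\underline{A}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}

\begin{document}

\title{The Loss of Finite-Memory Probabilistic Amplitude Shaping: An Inverse-Square Law and the Role of the Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity proofs for probabilistic amplitude shaping (PAS) let the shaper grow without bound, while the best block shaper of length $k$ has a loss of order $(\ln k)/k$ per symbol. We determine the asymptotic loss of the best fixed-rate shapers with finite memory. The target is a fixed, nonuniform, fully supported distribution on $2^m$ letters with entropy $R$ and varentropy $V$, and the data rate is $R$. If only the latency is limited to $k$ symbols, the smallest loss is $(1+o(1))\pi^2V/(2R^2k^2)$ as $k\to\infty$. An explicit streaming shaper attains it for every data sequence. The same law holds if only the window of the deshaper, and hence the error propagation, is limited to $k$ symbols. It is then attained on average by time-varying trellis shaping, with a search exponential in $k$. If both are limited, the smallest loss has order $(\ln k)/k$.

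The signs can lower the loss. Passing information signs through the shaper increases $R$ and leaves $V$ unchanged. If the deshaper reads all signs, the gap to capacity becomes exponentially small in the shaping blocklength. This last result uses a random linear code and an exhaustive encoder. It holds for discrete memoryless channels whose capacity-achieving input is symmetric, has full support, and has equivocation strictly between zero and one bit.
\end{abstract}

\section{Introduction}
Probabilistic amplitude shaping (PAS)~\cite{BSS} is a widely used way to combine constellation shaping with forward error correction (FEC). A shaper turns data bits into nonuniformly distributed amplitudes, and a systematic FEC encoder supplies the signs. G\"ultekin, Alvarado, and Willems~\cite{GAW} analyzed this architecture by random sign-coding. They split the channel input into amplitudes, information signs, and parity signs, and showed that only the last part has to be random. Their amplitudes come from a typical set whose blocklength is that of the FEC code and tends to infinity.

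A shaper with a short memory spends more energy than its rate requires. For block shapers of length $k$, the unavoidable loss has order $(\ln k)/k$~\cite{SG,Kramer}, and much work on PAS aims at approaching this benchmark. A short block, however, provides two different things. It limits the time that a bit spends in the shaper and the deshaper, and it limits the damage done by a wrong symbol at the receiver.

In this work, we ask what each of these properties costs when all shapers are allowed. Either one alone costs order $1/k^2$, with the same explicit constant. The two together cost order $(\ln k)/k$. We then ask how the loss changes when the shaping layer has access to the other two parts of the input in~\cite{GAW}. The information signs improve the constant, and access to all signs makes the loss exponentially small.

Section~\ref{sec:related} reviews earlier work and lists our results. Section~\ref{sec:prelim} contains two lemmas on sequences confined to a band. The setup is described in Section~\ref{sec:setup}, and the theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:conc} concludes, and the proofs are in the appendices.

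\section{Related Work and Our Contribution}\label{sec:related}
\subsection{Notation}
Entropies and rates are in nats unless bits are mentioned. We underline sequences, and write $A_s^t=(A_s,\dots,A_t)$ and $A^t=A_1^t$. Informational divergence is denoted by $D(\cdot\|\cdot)$. The positive constants $c,c_0,c_1,\dots$ and those implied by $O(\cdot)$ depend only on the target distribution and, where a channel is involved, on the channel and the operating point.

\subsection{Probabilistic Amplitude Shaping: Model}
A channel input is $x=sa$, with sign $s\in\{-1,+1\}$ and amplitude $a\in\{1,3,\dots,2^{m+1}-1\}$. In the modified sign-coding of~\cite{GAW}, a one-to-one shaper selects the amplitudes. Further data bits bypass the shaper and become a fraction $\gamma$ of the signs. The remaining signs are parity bits. The receiver decodes the FEC code, discards the parity signs, and passes the amplitudes to a deshaper. With an unbounded shaper, the mutual information $I(X;Y)$ is achievable when $H(A)\le I(X;Y)$~\cite[Thms.~1 and~2]{GAW}.

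\subsection{Shaping with Finite Blocklength or Finite Memory}
Block shapers include constant composition~\cite{CCDM} and multiset-partition~\cite{MPDM} distribution matchers, and sphere shaping, which minimizes the energy for a given length and rate~\cite{LFT}. The divergence of the best one-to-one block shaper grows logarithmically with its length~\cite{SG,Kramer}. Divergence-minimizing shapers for parallel channels and channels with memory are studied in~\cite{DK}.

Shapers with a state are also classical. Forney's trellis shaping~\cite{Forney} represents the data as the syndrome of a convolutional code and searches for a sequence of low energy. Random time-varying trellis codes were analyzed for source coding in~\cite{VO}. Finite-state encoders are obtained from approximate eigenvectors in~\cite{ACH}, and cost constraints are treated in~\cite{KN}. The closest construction to our streaming shaper is band-trellis enumerative sphere shaping~\cite{BESS}, which confines the accumulated energy to a band and can run as a stream. We use the same idea. We obtain a hard delay guarantee by cutting intervals at dyadic points, a device related to the delay-constrained arithmetic coding of~\cite{SMFZ}.

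Inverse-square laws are known in neighboring problems. The closest is due to Tse, Gallager, and Tsitsiklis~\cite{TGT}, who found an excess distortion of inverse-square order in the buffer size for variable-rate lossy compression. Corrections of the form $\pi^2/L^2$ occur in the capacity of sequences with a bounded running digital sum~\cite{Chien} and in the speed of branching random walks with selection~\cite{BD,BG}. The sine function used below is the standard tool in those settings. We are not aware of an earlier sharp converse for all shapers of a given latency, window, or number of states, nor of a separation between one and both of the first two constraints.

\subsection{Our Contribution}
Table~\ref{tab} summarizes the results on the shaping loss. The inverse-square converse is a single inequality for random sequences whose segments have large min-entropy, so it assumes nothing about how the shaper works. The converse for the two constraints together extends the logarithmic bound of~\cite{SG,Kramer} from block shapers to shapers with an arbitrary internal state. The consequences for sign-coding are given in Corollary~\ref{cor:signs} and Theorems~\ref{thm:air} and~\ref{thm:all}.

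\begin{table}[h]
\caption{Smallest shaping loss for a target with entropy $R$ and varentropy $V$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Constraint & Loss per letter & Reference\\ \hline
Blocklength $k$ & $\Theta((\ln k)/k)$ & \cite{SG,Kramer}\\
Latency $k$ & $(1+o(1))\,\pi^2V/(2R^2k^2)$ & Theorems~\ref{thm:conv} and~\ref{thm:lat}\\
Window $k$ & $(1+o(1))\,\pi^2V/(2R^2k^2)$ & Theorems~\ref{thm:conv} and~\ref{thm:win}\\
$N_{\rm s}$ deshaper states & $(1+o(1))\,\pi^2V/(2\ln^2N_{\rm s})$ & Theorems~\ref{thm:conv} and~\ref{thm:win}\\
Latency $k$ and window $k$ & $\Theta((\ln k)/k)$ & Theorem~\ref{thm:both}
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\subsection{The Target Distribution}
Let $P$ be a nonuniform distribution with full support on an alphabet $\calA$ of $2^m$ letters. A letter is an amplitude for now, and will later also contain signs. Define
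\begin{equation}
R=H(P),\qquad \xi(a)=-\ln P(a)-R,\qquad V=\sum_aP(a)\xi(a)^2 .
\end{equation}
Then $0<R<m\ln2$, the function $\xi$ has mean zero under $P$, and the varentropy $V$ is positive. We write $\xi_*=\max_a|\xi(a)|$, and $p_{\min}$ and $p_{\max}$ for the extreme values of $P$.

\subsection{Sequences in a Band}
The following two lemmas are proved in Appendix~A.

\begin{lemma}[Sine eigenfunction]\label{lem:sine}
For small $\theta>0$ and $0\le\delta\le V\theta^2$, there are real numbers $\rho=O(\theta^2)$ and $\Lambda=\exp(-V\theta^2/2+O(\theta^4))$ such that $f(w)=e^{\rho w}\sin(\theta w)$ satisfies
\begin{equation}
\sum_aP(a)f(w+\delta-\xi(a))=\Lambda f(w)\quad\text{for all real }w.
\end{equation}
\end{lemma}

For a band of width $L$, we put
\begin{equation}
\delta_L=\frac{\pi^2V}{2L^2}+\frac2{L^3},\qquad \zeta(a)=\delta_L-\xi(a).
\end{equation}
A letter $a$ moves the \emph{level} from $w$ to $w+\zeta(a)$. A word is \emph{admissible from $w$} if it keeps the level in $[0,L]$ throughout.

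\begin{lemma}[Band weights]\label{lem:band}
For large $L$, there is a function $F$ that vanishes outside $[0,L]$ and has the following properties for $w\in[0,L]$:
\begin{align}
c_0e^w/L\le F(w)&\le 2e^w,\label{P1}\\
\sum_aF(w+\zeta(a))&\ge(1+L^{-3})\,e^RF(w).\label{P2}
\end{align}
One can take $F(w)=e^w\max\{f(w),c_0/L\}$ on $[0,L]$, with $f$ from Lemma~\ref{lem:sine} for $\theta=\pi/L$ and $\delta=\delta_L$.
\end{lemma}

\section{Finite-Memory Sign-Coding Setup}\label{sec:setup}
\subsection{Shaping Layer}
The data are independent uniform bits that arrive at rate $R$. Let $b_t=\lfloor Rt/\ln2\rfloor$. The bits with indices $b_{t-1}+1,\dots,b_t$ form \emph{slot} $t$. A slot contains at most $m$ bits, and
\begin{equation}\label{slots}
\tfrac12e^{Rj}<2^{b_{s+j}-b_s}<2e^{Rj}\quad\text{for all }s,j\ge0.
\end{equation}

\begin{definition}[Shaper and loss]
A shaper is a measurable map from data sequences to letter sequences $A_1,A_2,\dots$. Its loss is
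\begin{equation}\label{loss}
\Delta=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE[\xi(A_t)].
\end{equation}
\end{definition}

When the output has entropy rate $R$, as in our constructions, $\Delta$ is the usual divergence per letter from the memoryless target. For a Maxwell--Boltzmann target $P(a)\propto e^{-\nu a^2}$ with $\nu>0$, we have $\xi(a)=\nu(a^2-E_P[A^2])$. Then $\Delta/\nu$ is exactly the energy spent in excess of the minimum for rate $R$.

\begin{definition}[Finite memory]\label{def:mem}
The following conditions must hold for every data sequence, and all functions may depend on $t$.
\begin{itemize}
\item A shaper has \emph{latency $k$} if, for some $k_1,k_2\ge0$ with $k_1+k_2\le k$, the letter $A_t$ is a function of slots $1,\dots,t+k_1$, and slot $t$ is a function of $A^{t+k_2}$.
\item It has \emph{window $k$} if, for some $k_1,k_2\ge0$ with $k_1+k_2<k$, slot $t$ is a function of $A_{t-k_1}^{t+k_2}$. Indices below one are omitted.
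\item It has \emph{$N_{\rm s}$ deshaper states} if a machine with at most $N_{\rm s}$ states computes slot $t$ and its next state from $A_t$ and its present state.
\end{itemize}
\end{definition}

The latency does not include that of the FEC code. With window $k$, one wrong letter corrupts at most $k$ slots. The last two conditions allow the shaper unlimited look-ahead.

\subsection{Coding Layer and Decoding Rule}\label{sec:dec}
For the results on achievable information rates (AIRs), we consider a discrete memoryless channel $p(y|x)$, as in~\cite{GAW}. Let $C(\Gamma)$ be its capacity at average energy $\Gamma$. We assume that $C=C(\Gamma)$ is achieved by $p(x)=P(a)/2$, with $E[X^2]=\Gamma$. Since this distribution has full support, the Kuhn--Tucker conditions give a $\lambda\ge0$ such that
\begin{equation}\label{KKT}
\sum_yp(y|x)\ln\frac{p(y|x)}{p(y)}=C+\lambda(x^2-\Gamma)\quad\text{for all }x.
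\end{equation}
Averaging \eqref{KKT} over any other input shows that $C(\Gamma')\le C+\lambda(\Gamma'-\Gamma)$ for all feasible $\Gamma'$.

The FEC code is a coset of a binary linear code on the labels of $n$ inputs. The \emph{symbol-metric decoder} with threshold $\tau$ outputs the unique codeword $\ux$ with $\prod_ip(x_i|y_i)\ge e^{-n\tau}$, if there is one. It makes no use of the structure of the shaper.

\begin{lemma}[Decoding]\label{lem:dec}
Let $\uX$ consist of independent blocks of bounded length, with average energy $\Gamma'$. Put $h=-\frac1n\sum_iE[\ln p(X_i)]$ and $C'=C+\lambda(\Gamma'-\Gamma)$. Suppose that a random code contains $\uX$ and, given $\uX$, contains each other sequence with probability at most $2^{-n_2}$. If $(n_2/n)\ln2\ge h-C'+\eta$ for a fixed $\eta>0$, then the error probability with $\tau=h-C'+\eta/2$ tends to zero as $n\to\infty$.
\end{lemma}

\section{Shaping Loss and Achievable Information Rates}\label{sec:results}
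The theorems of this section are proved in Appendix~B.

\subsection{Limited Latency or Limited Window}
\begin{theorem}[Converse]\label{thm:conv}
Let $A_1,A_2,\dots$ be any random sequence such that
\begin{equation}\label{minent}
\Pr\{A_{s+1}^{s+j}=\ua\}\le e^{B-Rj}\quad\text{for all }s\ge0,\ j\ge1,\ \ua\in\calA^j.
\end{equation}
For large $B$, the loss \eqref{loss} satisfies
\begin{equation}
\Delta\ge\frac{\pi^2V}{2B^2}\bigl(1-O(B^{-1/2})\bigr).
\end{equation}
Condition \eqref{minent} holds with $B=Rk+\ln2$ for every shaper with latency $k$ or window $k$, and with $B=\ln(2N_{\rm s})$ for every shaper with $N_{\rm s}$ deshaper states.
\end{theorem}

Condition \eqref{minent} prevents the running sum of $\xi$ from falling by much more than $B$, and a small loss prevents it from rising quickly. The sum therefore behaves like a random walk held in a band of width about $B$. Holding it there costs $\pi^2V/(2B^2)$ in divergence per step.

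\begin{theorem}[Streaming shaper]\label{thm:lat}
For every large $k$, there are $L=Rk-O(\ln k)$ and an explicit shaper with latency $k$ such that
\begin{equation}\label{worst}
n\delta_L-L\le\sum_{t=1}^n\xi(A_t)\le n\delta_L
\end{equation}
for every $n$ and every data sequence.
\end{theorem}

The construction uses no random choice. The shaper and the deshaper need $k^{O(1)}$ arithmetic operations and evaluations of $F$ per letter. The deshaper has a state, and we give no bound on its error propagation.

\begin{theorem}[Trellis shaper]\label{thm:win}
For every large $k$, there is a shaper with window $k$ and at most $2e^{Rk}$ deshaper states such that
\begin{equation}
\Delta\le\frac{\pi^2V}{2R^2k^2}\Bigl(1+O\Bigl(\frac{\ln k}{k}\Bigr)\Bigr).
\end{equation}
Its deshaper is a time-varying binary linear syndrome former, and the shaper is the Viterbi algorithm on the corresponding trellis.
\end{theorem}

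Theorems~\ref{thm:conv}--\ref{thm:win} give the following law. For the last statement, take $k=\lfloor\ln(N_{\rm s}/2)/R\rfloor$ in Theorem~\ref{thm:win}.

\begin{corollary}[Inverse-square law]\label{cor:law}
The infimum of the loss at latency $k$, and also at window $k$, is
\begin{equation}
\frac{\pi^2V}{2R^2k^2}\bigl(1+O(k^{-1/2})\bigr).
\end{equation}
The infimum with $N_{\rm s}$ deshaper states is $(1+o(1))\pi^2V/(2\ln^2N_{\rm s})$.
\end{corollary}

In particular, linear time-varying trellis shaping is asymptotically optimal among all shapers with the same number of deshaper states.

\subsection{Limited Latency and Limited Window}
The advantages of the two constructions cannot be combined.

\begin{theorem}[Both constraints]\label{thm:both}
For large $k$, every shaper that has both latency $k$ and window $k$ satisfies
\begin{equation}
\Delta\ge\frac{\ln k}{35\,k}.
\end{equation}
A block shaper meets both constraints with $\Delta=O((\ln k)/k)$.
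\end{theorem}

\subsection{The Role of the Signs}
Suppose that a rational fraction $\gamma_0=q_0/q$ of the signs is produced by the shaper and read by the deshaper. A letter then consists of $q$ amplitudes and $q_0$ signs, with uniform target signs. It has entropy $q(H(A)+\gamma_0\ln2)$ and varentropy $qV$, where $V$ refers to one amplitude. A span of $k$ channel uses contains $\lfloor k/q\rfloor$ letters. Corollary~\ref{cor:law} gives the following.

\begin{corollary}[Information signs]\label{cor:signs}
With latency or window limited to $k$ channel uses, the smallest loss per channel use is
\begin{equation}\label{signlaw}
(1+o(1))\,\frac{\pi^2V}{2\,(H(A)+\gamma_0\ln2)^2\,k^2}.
\end{equation}
\end{corollary}

The bypass of the information signs in~\cite{BSS,GAW} is the case $\gamma_0=0$. It is harmless for an unbounded shaper, but costs a constant factor in the loss at finite memory.

\begin{example}
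The 4-ASK example in~\cite{GAW} has $H(A)=0.9$ bit and $\gamma=0.7$. Here, $P\approx(0.684,0.316)$ and $V\approx0.129$. The leading term of \eqref{signlaw} is $2.36/k^2$ bit for $\gamma_0=0$ and $0.75/k^2$ bit for $\gamma_0=0.7$. At $k=30$, these terms are $0.0026$ and $0.0008$ bit. The sphere shaper that maps 27 bits to 30 amplitudes loses $0.039$ bit. The leading terms indicate the scale only, since our theorems are asymptotic.
\end{example}

The next theorem carries the loss over to the channel. It is the familiar subtraction of the rate loss from the AIR~\cite{MPDM}, in the form needed here.

\begin{theorem}[AIR with a finite-memory shaper]\label{thm:air}
In the setting of Section~\ref{sec:dec}, let $\gamma_0\ge0$ be rational with $H(A)+\gamma_0\ln2<C$. Consider a shaper for these letters with finite latency or window and a sufficiently small loss $\Delta$ per channel use, restarted at long intervals. For every $\varepsilon>0$, there is a systematic sign code that has error probability at most $\varepsilon$ under symbol-metric decoding and rate at least $C(\Gamma')-\Delta-\varepsilon$. Here, $\Gamma'$ is the average energy of the code.
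\end{theorem}

So far, the parity signs are discarded before deshaping. We finally let the deshaper read all signs. The amplitudes are still a blockwise function of the data, but the function is many-to-one. The data also select a class of sign vectors, within which the FEC encoder must choose. Less probable amplitude blocks get larger classes, so the fluctuations of $\xi$ are absorbed by the long FEC code.

\begin{theorem}[Deshaping from all signs]\label{thm:all}
In the setting of Section~\ref{sec:dec}, let $H(A)<C<H(A)+\ln2$. There is a $c>0$ such that, for every large $N$, there are codes with the following properties as $n\to\infty$.
\begin{itemize}
\item The data are split into words of predetermined lengths, one for each block of $N$ inputs. The amplitudes of a block are a function of its data word, and the data word is a function of the $N$ inputs.
\item The rate is at least $C-e^{-cN}$, and the average energy is at most $\Gamma+e^{-cN}$.
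\item The error probability under symbol-metric decoding of a binary linear coset code tends to zero.
\end{itemize}
\end{theorem}

The encoder in Theorem~\ref{thm:all} searches over the signs of the whole FEC codeword. We do not claim that this can be done efficiently.

\section{Conclusions}\label{sec:conc}
We determined the leading term of the shaping loss under a constraint on the latency, the window, or the number of deshaper states. The $(\ln k)/k$ loss of block shaping is the price of having short latency and short error propagation at once. Giving up either one reduces the loss to $\pi^2V/(2R^2k^2)$ to leading order. The information signs add to $R$ in this formula, and deshaping from all signs leaves an exponentially small gap to capacity. Three questions remain open: whether the window law can be attained with complexity polynomial in $k$, what the sharp constant in Theorem~\ref{thm:both} is, and whether Theorem~\ref{thm:all} holds with a practical encoder.

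\section*{Appendix A\\Proofs of Lemmas~\ref{lem:sine},~\ref{lem:band}, and~\ref{lem:dec}}
\subsection*{Proof of Lemma~\ref{lem:sine}}
Let $\zeta=\delta-\xi(A)$ with $A\sim P$. This variable is bounded, $E[\zeta]=\delta=O(\theta^2)$, and $E[\zeta^2]=V+\delta^2$. For $|\rho|\le1$,
\[
\theta^{-1}E[e^{\rho\zeta}\sin(\theta\zeta)]=\rho V+O(\rho^2+\theta^2).
\]
By the intermediate value theorem, this vanishes at some $\rho=O(\theta^2)$. Then $\Lambda=E[e^{(\rho+i\theta)\zeta}]$ is real, and
\[
\Lambda=E[e^{\rho\zeta}\cos(\theta\zeta)]=1-V\theta^2/2+O(\theta^4).
\]
The lemma follows by taking imaginary parts in $E[e^{(\rho+i\theta)(w+\zeta)}]=\Lambda e^{(\rho+i\theta)w}$.

\subsection*{Proof of Lemma~\ref{lem:band}}
Apply Lemma~\ref{lem:sine} with $\theta=\pi/L$ and $\delta=\delta_L$. For large $L$, we have $e^{|\rho|L}\le2$, $\Lambda\le1$, and $e^{\delta_L}\Lambda\ge1+L^{-3}$. Since $\xi$ takes both signs, there are a constant $\eta>0$ and letters $a_\pm$ with $\zeta(a_+)\ge\eta$ and $\zeta(a_-)\le-\eta$. Put $c_0=\eta p_{\min}$. Let $g=\max\{f,c_0/L\}$ on $[0,L]$ and $g=0$ elsewhere, and let $F(w)=e^wg(w)$. This gives \eqref{P1}.

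Fix $w\in[0,L]$. Since $g\ge f$ on $[-L,2L]$, we have $E[g(w+\zeta)]\ge\Lambda f(w)$. One of the points $w+\zeta(a_\pm)$ lies in $[\eta,L-\eta]$, where $f\ge\frac12\sin(\pi\eta/L)\ge\eta/L$. Hence also $E[g(w+\zeta)]\ge c_0/L$. Together, these bounds give $E[g(w+\zeta)]\ge\Lambda g(w)$. As $e^{\zeta(a)}=e^{\delta_L+R}P(a)$,
\[
\sum_aF(w+\zeta(a))=e^{w+\delta_L+R}E[g(w+\zeta)]\ge e^{\delta_L}\Lambda\,e^RF(w),
\]
which proves \eqref{P2}.

\subsection*{Proof of Lemma~\ref{lem:dec}}
By \eqref{KKT}, the variable $-\frac1n\sum_i\ln p(X_i|Y_i)$ has mean $h-C'$. Its variance is $O(1/n)$, so the transmitted sequence passes the threshold with probability tending to one. For each output, $\prod_ip(x_i|y_i)$ is a distribution on input sequences. Thus, at most $e^{n\tau}$ sequences pass. The probability that one of them is a wrong codeword is at most $e^{n\tau}2^{-n_2}\le e^{-n\eta/2}$.

\section*{Appendix B\\Proofs of Theorems~\ref{thm:conv}--\ref{thm:all}}
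\subsection*{Proof of Theorem~\ref{thm:conv}}
We first verify \eqref{minent}. With window $k$, the value of $A_{s+1}^{s+j}$ determines slots $s+k_1+1,\dots,s+j-k_2$. There are at least $j-k$ of them, so \eqref{slots} bounds the probability by $2e^{-R(j-k)}$. With latency $k$, condition on slots $1,\dots,s+k_1$. This fixes $A^s$, and the same argument applies. With $N_{\rm s}$ states, the value of $A_{s+1}^{s+j}$ leaves at most $N_{\rm s}$ possibilities for slots $s+1,\dots,s+j$.

Now assume \eqref{minent}, and put
\[
d=\sqrt B,\qquad L=B+3d,\qquad\kappa=2/d,\qquad n=\lceil B^4\rceil.
\]
Consider any $n$ consecutive letters. Renumber them as $A^n$, call their law $Q$, and write $\bar\xi=\sum_{t=1}^n\xi(A_t)$. Since \eqref{minent} implies $H(Q)\ge nR-B$,
\begin{equation}\label{divle}
D(Q\|P^n)=E_Q[\bar\xi]+nR-H(Q)\le E_Q[\bar\xi]+B.
\end{equation}

Let $\mathcal G$ be the event that the sum of $\xi$ over every subinterval is at least $-(B+d)$. A word of length $j$ with a smaller sum has $P^j$-probability above $e^{B+d-Rj}$, so there are at most $e^{Rj-B-d}$ such words. By \eqref{minent} and the union bound,
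\begin{equation}\label{bad}
Q(\mathcal G^c)\le n^2e^{-d}.
\end{equation}

Define a reflected level and its corrections by
\[
W_0=d,\qquad W_t=\max\{d,\,W_{t-1}-\xi(A_t)\},\qquad o_t=W_t-W_{t-1}+\xi(A_t)\in[0,\xi_*].
\]
Then $W_t-d=\max_{0\le s\le t}\bigl(-\sum_{i=s+1}^t\xi(A_i)\bigr)$. Hence, $\mathcal G$ is the event that $W_t\le L-d$ for all $t\le n$. On this event,
\begin{equation}\label{over}
\sum_{t=1}^no_t=W_n-d+\bar\xi\le B+d+\bar\xi.
\end{equation}

Take $f$ and $\Lambda$ from Lemma~\ref{lem:sine} with $\theta=\pi/L$ and $\delta=0$. On $[d-\xi_*,d]$, we have $(\ln f)'\le|\rho|+1/(d-\xi_*)\le\kappa$ for large $B$. If $W_{t-1}\le L-d$, then $W_{t-1}-\xi(A_t)$ lies in $(0,L)$, and therefore
\[
0<f(W_t)e^{-\kappa o_t}\le f(W_{t-1}-\xi(A_t)).
\]
It follows that
\[
\Lambda^{-t}f(W_t)\,e^{-\kappa(o_1+\dots+o_t)}\,\mathbf 1[W_1,\dots,W_t\le L-d]
\]
is a nonnegative supermartingale under $P^n$. Moreover, $f\ge f(d)/2$ on $[d,L-d]$. With $\Phi=-n\ln\Lambda-\kappa\sum_to_t$, we obtain $E_{P^n}[e^\Phi\mathbf 1_{\mathcal G}]\le2$, and so $E_{P^n}[\exp(\Phi\mathbf 1_{\mathcal G})]\le3$. Consequently,
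\begin{align}
D(Q\|P^n)+\ln3&\ge E_Q[\Phi\mathbf 1_{\mathcal G}]\label{dv}\\
&\ge-n\ln\Lambda-\kappa(B+d)-\kappa E_Q[\bar\xi]-O(n^3e^{-d}).\label{dv2}
\end{align}
Here, \eqref{dv} is the variational inequality for divergence, and \eqref{dv2} uses \eqref{bad}, \eqref{over}, and $|\bar\xi|\le n\xi_*$. Combining this with \eqref{divle} gives
\[
(1+\kappa)\,\frac{E_Q[\bar\xi]}n\ge-\ln\Lambda-O(B^{-3})=\frac{\pi^2V}{2(B+3\sqrt B)^2}-O(B^{-3}).
\]
The bound holds for every segment of length $n$. Averaging over consecutive segments proves the theorem.

\subsection*{Proof of Theorem~\ref{thm:lat}}
The shaper works in rounds of $r=\lceil c_1\ln k\rceil$ letters. Put $Z=k^{c_2}$ and $L=Rk-c_3\ln k$. We choose $c_1$ and then $c_2$, independently of $c_3$, such that for large $k$,
\begin{equation}\label{par}
\frac{2L}{c_0}\bigl(e^{\delta_L}p_{\max}\bigr)^r\le\frac1{2L^3},\qquad 2^{mr}\le\frac1{2L^3}\cdot\frac{c_0Z}{2L}.
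\end{equation}
Let $\ell$ be the least integer with $2^\ell\ge2Ze^{rR+L}$, and define
\[
T_t(w)=Z\,2^{b_t}e^{-Rt}F(w).
\]
By \eqref{P1}, $T_t(w)\ge c_0Z/(2L)$ on $[0,L]$.

We read the first $b_t$ data bits as an integer, with the earliest bit most significant. At each multiple $t$ of $r$, we maintain the following invariant. The letters $A^t$ determine a level $w\in[0,L]$ and an interval $I$ of at most $T_t(w)$ integers that contains the data integer. At $t=0$, we take $w=0$ and $I=\{0\}$.

In one round, the shaper reads $r$ more slots. Appending their bits expands $I$ to an interval $J$ with
\[
|J|\le T:=2^{b_{t+r}-b_t}T_t(w)\le2^\ell.
\]
Cut $J$ according to the value of all but the last $\ell$ bits. This produces at most two pieces. To each word of length $r$ that is admissible from $w$, with final level $w'$, give the \emph{quota} $\lfloor T_{t+r}(w')\rfloor$. Go through these words in lexicographic order. Assign to each the next unassigned integers of $J$, stopping when its quota is reached or the current piece ends.

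This procedure exhausts $J$, for three reasons.
\begin{itemize}
\item Iterating \eqref{P2} shows that the numbers $T_{t+r}(w')$ sum to at least $(1+L^{-3})T$.
\item Rounding down loses at most $2^{mr}\le T/(2L^3)$, by \eqref{par}.
\item The cut stops at most one word early. By \eqref{P1} and \eqref{par}, its quota is at most
\[
\frac{F(w')}{e^{rR}F(w)}\,T\le\frac{2L}{c_0}\bigl(e^{\delta_L}p_{\max}\bigr)^rT\le\frac T{2L^3}.
\]
\end{itemize}
The shaper emits the word whose subinterval contains the data integer. That subinterval and $w'$ satisfy the invariant at time $t+r$.

The deshaper repeats the assignment and so knows the new interval. Since the interval lies in one piece, it learns all but the last $\ell$ of the first $b_{t+r}$ bits. By \eqref{slots}, the latency condition holds with $k_1=r-1$ and $k_2=\lceil(\ell+1)(\ln2)/R\rceil+r$. Their sum is $L/R+O(\ln k)$, where the implied constant does not depend on $c_3$. It is at most $k$ when $c_3$ is large enough. Finally, the level $n\delta_L-\sum_{t\le n}\xi(A_t)$ always lies in $[0,L]$, which is \eqref{worst}.

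\subsection*{Proof of Theorem~\ref{thm:win}}
We treat frames of $n=k^4$ letters separately. Choose $r=\lceil c_1\ln k\rceil$ with $\frac12e^{r(m\ln2-R)}\ge k^7$, and put
\[
k'=k-r-1,\qquad L=Rk'-11\ln k.
\]
Number the positions of a frame from $1$ to $n$, and let $\beta_t\le m$ be the size of its slot $t$. Identify $\calA$ with $\mathbb F_2^m$. The deshaper outputs
\begin{equation}\label{syn}
u_t=\pi_t(a_t)+G_t\,(a_{t-k+1},\dots,a_{t-1}),
\end{equation}
where $\pi_t$ takes the first $\beta_t$ label bits, and letters before the frame are replaced by zero. We set $G_t=0$ for $t\le r$. For $t>r$, the $G_t$ are independent uniform binary matrices.

The window is $k$. As a state, the deshaper only needs the partial sums in \eqref{syn} for the next $k-1$ slots, which take at most $2e^{Rk}$ values. Every data string has a preimage, since \eqref{syn} can be solved letter by letter. The shaper selects a preimage that minimizes $\sum_t\xi(a_t)$.

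\emph{A random path.} Fix the data in the first $r$ slots. At least $k^7$ words of length $r$ agree with these data. Let $\uA$ begin with a uniformly chosen such word, called its prefix. Independently of the prefix, generate the remaining letters by starting at level $L$ and choosing letter $a$ at level $w$ with probability proportional to $F(w+\zeta(a))$. The level stays in $[0,L]$. By \eqref{P2}, a step from $w$ to $w'$ has probability at most $F(w')/((1+L^{-3})e^RF(w))$. These ratios telescope. By \eqref{P1}, the probability of any given $j$ letters from level $w$ is thus at most
\begin{equation}\label{star}
e^{-w}q_j,\qquad\text{where }\ q_j=\frac{2L}{c_0}\,e^{L-Rj}(1+L^{-3})^{-j}.
\end{equation}

Let $\Xi$ be $2^{\beta_{r+1}+\dots+\beta_n}$ times the probability that $\uA$ is a preimage, given the matrices and the data. The data in slots $r+1,\dots,n$ are uniform, so $E[\Xi]=1$. Let $\uA'$ be an independent copy of $\uA$. Let $\mathcal T$ be the set of $t>r$ for which the two paths agree in the $k-1$ positions before $t$. For $t>r$ outside $\mathcal T$, their outputs \eqref{syn} coincide with probability $2^{-\beta_t}$, independently over $t$. Hence,
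\begin{equation}\label{second}
E[\Xi^2]\le E\Bigl[\prod_{t\in\mathcal T}2^{\beta_t}\Bigr].
\end{equation}

\emph{Runs of agreement.} Consider the maximal runs of positions after $r$ on which the paths agree. Charge each $t\in\mathcal T$ with $t>r+1$ to the run containing $t-1$.

Suppose first that the prefixes differ, so that $r+1\notin\mathcal T$. A run $\{s+1,\dots,s+j\}$ with $s>r$ is charged only with $t\in[s+k,s+j+1]$. If $s=r$, it is charged only with $t\in[k+1,r+j+1]$. In both cases, these are at most $\max\{j-k',0\}$ consecutive slots. By \eqref{slots}, the run contributes a factor of at most $1+\omega_j$ to the product, where $\omega_j=2e^{R(j-k')}$.

Expand the product of these factors. The result is at most the sum of $\prod_I\omega_{|I|}$ over all families of disjoint intervals $I$ after position $r$ on which the paths agree. Condition on $\uA'$ and apply \eqref{star} to the intervals in order. A given family then has agreement probability at most $\prod_Iq_{|I|}$. Each position starts at most one interval of a family, so this case contributes at most $(1+\epsilon)^n$ to \eqref{second}, where
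\[
\epsilon=\sum_{j\ge1}\omega_jq_j=\frac{4L^4}{c_0}\,e^{L-Rk'}=O(k^{-7}).
\]

The prefixes coincide with probability at most $k^{-7}$. In that case, an initial run of length $j\ge0$, together with $t=r+1$, contributes a factor of at most $2e^{R(j+1)}$. This run starts at level $L$, so its probability is at most $e^{-L}q_j$. The later runs are bounded as before. This case contributes at most
\[
k^{-7}\sum_{j\ge0}2e^{R(j+1)}e^{-L}q_j\,(1+\epsilon)^n=O(k^{-3}).
\]

\emph{The loss.} Since $n\epsilon=O(k^{-3})$, we have $E[\Xi^2]\le1+O(k^{-3})$. Chebyshev's inequality gives $\Pr\{\Xi=0\}=O(k^{-3})$. If $\Xi>0$, some preimage is a possible value of $\uA$, and its sum of $\xi$ is at most $r\xi_*+L+n\delta_L$. Otherwise, the sum is at most $n\xi_*$. Averaged over the data and the matrices, the loss of the frame is therefore at most $\delta_L+O(k^{-3})$. In each frame, fix matrices that do no worse than this average. Since $L=Rk-O(\ln k)$, the theorem follows.

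\subsection*{Proof of Theorem~\ref{thm:both}}
The idea is that the number of data strings consistent with the past follows the running sum of $\xi$. With a finite window, this number is also nearly a function of a few neighboring letters. A memoryless source rarely satisfies both descriptions.

Let $Q$ be the law of the output, and define
\[
D_{s,t}=E\Bigl[\ln\frac{Q(A_{s+1}^t\mid A^s)}{P^{t-s}(A_{s+1}^t)}\Bigr].
\]
These numbers are nonnegative and additive over adjacent intervals. We will use that a log-likelihood ratio with mean $D$ under its numerator has absolute mean at most $D+1$. Indeed, its negative part has mean at most $1/e$.

The two constraints imply that $A^t$ is a function of slots $1,\dots,t+k$, and that slot $t$ is a function of $A_{t-k}^{t+k}$. For $t\ge2k$, let $U_t$ be the contents of slots $t-k+1,\dots,t+k$. Then
\[
U_t=\varphi_t(A_{t-2k+1}^{t+2k})
\]
for a function $\varphi_t$, which we extend arbitrarily to all words. The letters $A^t$ determine slots $1,\dots,t-k$. Given $A^t$, the variable $U_t$ is therefore uniform on a set of some size $J_t$, and
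\begin{equation}\label{Jt}
Q(A^t)=J_t\,2^{-b_{t+k}}.
\end{equation}
With $\tilde{\uA}\sim P^{2k}$, define the local function
\[
\psi_t(a_{t-2k+1}^{t+2k})=-\ln\Pr\bigl\{\varphi_t(a_{t-2k+1}^{t},\tilde{\uA})=\varphi_t(a_{t-2k+1}^{t+2k})\bigr\}.
\]
Evaluated at the output, $\psi_t-\ln J_t$ is the log-likelihood ratio of two laws of $U_t$ given $A^t$. One is the actual law, and the other results from a memoryless continuation. By data processing,
\begin{equation}\label{psi}
E\,|\psi_t-\ln J_t|\le D_{t,t+2k}+1.
\end{equation}

Fix $s\ge2k$, and put $t=s+5k$ and $D=D_{s,s+7k}$. By \eqref{Jt} and \eqref{slots}, the log-likelihood ratio in the definition of $D_{s,t}$ is within $\ln2$ of $\sum_{i=s+1}^t\xi(A_i)+\ln J_t-\ln J_s$. Using \eqref{psi} at $s$ and at $t$, we see that
\[
\Psi=\sum_{i=s+1}^t\xi(A_i)+\psi_t-\psi_s
\]
satisfies $E|\Psi|\le3D+4$. The event $|\Psi|\le6D+8$ thus has $Q$-probability at least $1/2$.

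Now keep the law of $A^s$, but draw the next $7k$ letters independently from $P$. The $k$ letters $A_{s+2k+1}^{s+3k}$ enter neither $\psi_s$ nor $\psi_t$. Condition on all other letters and apply the Berry--Esseen theorem to the sum of $\xi$ over these $k$ letters. The same event now has probability at most $c(D+1)/\sqrt k$. Data processing for its indicator gives
\[
D\ge\frac12\ln\frac{\sqrt k}{c(D+1)}-\ln2.
\]
Hence, $D\ge(\ln k)/5$ for large $k$, uniformly in $s$. Summing over $s=2k,9k,16k,\dots$ shows that $\liminf_nD_{0,n}/n\ge(\ln k)/(35k)$. The lower bound on $\Delta$ follows from \eqref{divle}, which holds for every $n$.

For the upper bound, let $N=\lfloor k/2\rfloor$. Mix $P$ with the uniform distribution, giving the latter weight $\alpha=c(\ln N)/N$. By concavity, the entropy rises by at least $\alpha(m\ln2-R)$. Round this mixture to an $N$-type $P'$. Its type class has at least $(N+1)^{-2^m}e^{NH(P')}$ words, which exceeds $2e^{RN}$ when $c$ is large. Each of these words has $\sum\xi=O(\ln N)$. Map each group of $N$ slots injectively into this class. Both constraints hold with $k_1=k_2=N-1$, and the loss is $O((\ln k)/k)$.

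\subsection*{Proof of Theorem~\ref{thm:air}}
We may assume that $\varepsilon$ is small. If the latency or window is $k$ letters, the first $n_0$ letters determine the first $n_0-k$ slots. Fix all later data bits to values that do not increase the mean of $\sum_{t\le n_0}\xi(A_t)$, and use independent copies of the resulting injective map. As $n_0\to\infty$, its rate per channel use tends to $H(A)+\gamma_0\ln2$. In the notation of Lemma~\ref{lem:dec},
\[
h\le H(A)+\ln2+\Delta+o(1).
\]
Its divergence per channel use is at most $\Delta+o(1)$. By the chain rule, convexity, and Pinsker's inequality, $\Gamma'=\Gamma+O(\sqrt\Delta)+o(1)$.

Choose $n_2$ with $(n_2/n)\ln2=h-C'+\varepsilon/2+O(1/n)$. For small $\Delta$ and $\varepsilon$, the assumption on $\gamma_0$ gives $n_2<(1-\gamma_0)n$. Use $n_2$ of the signs outside the shaper as parity signs, and fill the others with data. Let the parity signs be a uniformly random binary affine function of all other label bits. They are then uniform and independent of the data, and Lemma~\ref{lem:dec} applies. For large $n_0$ and $n$, the rate is
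\[
H(A)+\ln2-(n_2/n)\ln2-o(1)\ge C'-\Delta-\varepsilon\ge C(\Gamma')-\Delta-\varepsilon.
\]
The energy does not depend on the signs, so it suffices to fix an affine function with small error probability.

\subsection*{Proof of Theorem~\ref{thm:all}}
Fix $\eta>0$ with $H(A)+2\eta<C<H(A)+\ln2-2\eta$. Let $\mathcal D$ be the set of $\ua\in\calA^N$ with $|\sum_i\xi(a_i)|\le N\eta$. By Hoeffding's inequality, $P^N(\mathcal D)=1-O(e^{-c_1N})$, where we take $c_1\le\eta$.

Let $K$ be an integer with $|K\ln2-NC|\le2$. For $\ua\in\mathcal D$, round $2^KP^N(\ua)/P^N(\mathcal D)$ up or down to an integer $M(\ua)$, in such a way that these integers sum to $2^K$. For large $N$, both $M(\ua)$ and $2^N/M(\ua)$ are at least $e^{N\eta-3}$. Split the $2^N$ sign vectors into $M(\ua)$ classes whose sizes differ by at most one. Assign one pair, consisting of an amplitude block and one of its classes, to each $K$-bit data word. This defines the shaper and the deshaper.

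If the data word is uniform and the sign vector is uniform in its class, the input block has law
\begin{equation}\label{close}
Q(\ux)=\bigl(1+O(e^{-c_1N})\bigr)\prod_{i=1}^Np(x_i)\quad\text{whenever }\ua\in\mathcal D.
\end{equation}
For such blocks, $\Gamma'=\Gamma+O(e^{-c_1N})$ and $C'=C+O(e^{-c_1N})$.

Put $\epsilon=e^{-c_1N/2}$. Using two allowed values of $K$ in a fixed periodic pattern, we obtain a rate $R_0\in[C-\epsilon,C-3\epsilon/4]$. For a whole message, let $\mathcal F$ be the set of $n$-sequences that deshape to it, which is a product of classes. Then $\ln|\mathcal F|$ is a sum of independent bounded terms. By \eqref{close}, its mean is $n(h-R_0+O(e^{-c_1N}))$. Choose $n_2$ with
\[
(n_2/n)\ln2=h-C+\epsilon/2+O(1/n).
\]
For large fixed $N$, the number $\mu=2^{-n_2}|\mathcal F|$ tends to infinity in probability as $n\to\infty$.

Let the code be $\{\ux:G\ux=\underline v\}$, where $G$ is a uniform binary matrix with $n_2$ rows acting on the labels, and $\underline v$ is independent and uniform. By pairwise independence, the number $J$ of codewords in $\mathcal F$ has mean $\mu$ and variance at most $\mu$. The encoder sends a uniformly chosen such codeword, or any element of $\mathcal F$ if $J=0$.

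As in the random binning method of~\cite{YAG}, we compare this with an ideal experiment. There, $\uX$ is uniform on $\mathcal F$, the matrix $G$ is independent of $\uX$, and $\underline v=G\uX$. Given the message, the two experiments assign to a triple $(G,\underline v,\ux)$ with $\ux\in\mathcal F$ and $G\ux=\underline v$ the probabilities
\[
\Pr\{G,\underline v\}/J\qquad\text{and}\qquad\Pr\{G,\underline v\}/\mu,
\]
where $\Pr\{G,\underline v\}$ is the uniform law. Their total variation distance is at most $E|1-J/\mu|\le\mu^{-1/2}$. Averaged over the message, it tends to zero.

In the ideal experiment, the blocks are independent with laws \eqref{close}, and Lemma~\ref{lem:dec} applies because $\epsilon/2>|C-C'|$ for large $N$. The actual error probability therefore tends to zero as well. Fix a code and encoder choices that do no worse than the average. These choices do not affect the amplitudes, so the energy remains $\Gamma'\le\Gamma+\epsilon$. This proves the theorem with $c=c_1/2$.

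\end{document}
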